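# Neural networks with Clifford weights for interacting lattice fermions, and a multilinear Grothendieck-type inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Zhou showed that a neural network whose output weights are multiplied by Clifford generators obeys the free fermionic Wick rule at infinite width. They left interacting fermions open. We prove that Clifford-weight networks with two separate outputs and correlated, non-Gaussian features reach every translation-invariant state of lattice fermions. For each such state there is a translation-invariant probability distribution of complex-valued features that reproduces exactly all equal-time correlators with equal numbers of creation and annihilation operators. The sampling variance of each correlator is bounded by a constant depending only on its order and the number of field components. The proof rests on a Grothendieck-type inequality of every even degree: the operator norm of a multilinear form in Clifford generators is at most a constant, depending only on the degree, times its maximum over classical vectors with prescribed moment bounds. The corresponding inequality for general bounded observables is false. The representation is an existence result and does not supply an efficient algorithm for finding the distribution.

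## 1. Introduction

Neural-network quantum field theory (NN-QFT) specifies a field by an architecture and a probability distribution for its parameters, and computes correlators as averages over networks [1,2]. Huang and Zhou [3] brought Fermi statistics into this setting by multiplying the output weights by Hermitian matrices $\gamma_h$ with $\{\gamma_h,\gamma_{h'}\}=2\delta_{hh'}$. At infinite width their correlators become determinants of a two-point kernel. The random parameters remain ordinary numbers, so the ensemble can be sampled. The resulting theory is free, and Ref. [3] proposes interacting fermions as the next step.

We study a network of width $2K$ with two outputs,

$$f(x)=\sum_{h=1}^{K}v_h(x)\,\frac{\gamma_{2h-1}+\mathrm i\gamma_{2h}}{\sqrt2},\qquad \tilde f(x)=\sum_{h=1}^{K}u_h(x)\,\frac{\gamma_{2h-1}-\mathrm i\gamma_{2h}}{\sqrt2}. \tag{1}$$

The input $x$ labels a lattice mode. The complex features $u_h(x),v_h(x)$ can be regarded as first-layer weights acting on a one-hot input. Unlike Ref. [3], we allow the features and the finite number $K$ to have an arbitrary joint law, and we do not require $\tilde f=f^\dagger$.

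Let $\tau$ be the normalized trace. Because the generators in (1) are paired, the determinant rule holds for each realisation:

$$\tau\big[\tilde f(x_1)\cdots\tilde f(x_k)f(y_k)\cdots f(y_1)\big]=\det\big[G(x_i,y_j)\big],\qquad G(x,y)=\sum_h u_h(x)v_h(y). \tag{2}$$

Let $\omega$ be a state of canonical fermions $\psi(x)$. We say that the network *represents* $\omega$ if, for all $k\ge1$ and all arguments,

$$\Gamma_k(x;y)\equiv\omega\big(\psi^\dagger(x_1)\cdots\psi^\dagger(x_k)\psi(y_k)\cdots\psi(y_1)\big)=\mathbb E\det\big[G(x_i,y_j)\big]. \tag{3}$$

For a fixed number of modes, linear algebra produces some law satisfying (3). The difficulty is its size. If the features grow with the volume, the average depends on ever larger cancellations and need not have a thermodynamic limit. This is the form that the sign problem takes here. We therefore ask: **can Clifford weights represent interacting fermions with features whose size does not grow with the volume?** Our first result is that they can. Put $w(x)=\sum_h(|u_h(x)|^2+|v_h(x)|^2)$ and $[n]=\{1,\dots,n\}$.

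**Theorem 1.** *There are universal finite constants $\mu_1,\mu_2,\dots$ with the following properties.*

*(a) Every state on $n$ fermionic modes is represented by a network (1) with $n^{-1}\sum_x\mathbb E\,w(x)^r\le\mu_r$ for all integers $r\ge1$.*

*(b) Every translation-invariant state on the modes $\mathbb Z^D\times[n_f]$ is represented by a network (1) whose law is translation invariant and satisfies $\mathbb E\,w(x)^r\le n_f\mu_r$ for all $x$ and $r$. In particular, for all positions,*

$$\mathbb E\,\big|\det[G(x_i,y_j)]_{i,j\le k}\big|^2\le n_f\,\mu_{2k}. \tag{4}$$

No Hamiltonian enters the statement. It covers ground states, critical and superconducting states, and the reduced fermionic states of lattice Yukawa models, at any coupling.

Theorem 1 follows by duality from an operator inequality. Fix an even integer $m\ge2$. For $u\in\mathbb C^n$ define the norms

$$|u|_q=\Big(\frac1n\sum_a|u_a|^q\Big)^{1/q},\qquad [\![u]\!]=\sup_{q\in\mathbb N,\ q\ge m}\frac{|u|_q}{q^{2m+2}}. \tag{5}$$

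For a real tensor $c$, write $c(u^1,\dots,u^m)=\sum c_{a_1\dots a_m}u^1_{a_1}\cdots u^m_{a_m}$ and

$$N(c)=\max\big\{|c(u^1,\dots,u^m)|:\ u^j\in\mathbb R^n,\ [\![u^j]\!]\le1\big\}. \tag{6}$$

**Theorem 2.** *For every even $m$ there is a constant $C_m$ with the following property. Let $\gamma^j_a$, with $j\in[m]$ and $a\in[n]$, be mutually anticommuting Hermitian involutions. Then for every $n$ and every real tensor $c$,*

$$\Big\|\sum_{a_1,\dots,a_m}c_{a_1\dots a_m}\,\gamma^1_{a_1}\cdots\gamma^m_{a_m}\Big\|\le C_m\,N(c). \tag{7}$$

The unit ball of $[\![\cdot]\!]$ is close to a cube. Taking $q=m+\lfloor\ln n\rfloor$ in (5) bounds each coordinate, and gives

$$N(c)\le\big[\mathrm e\,(m+\ln n)^{2m+2}\big]^m\max_{\varepsilon^j\in\{\pm1\}^n}|c(\varepsilon^1,\dots,\varepsilon^m)|. \tag{8}$$

For two parties, Grothendieck's inequality bounds the quantum value of a correlation functional by a constant times its classical value, for arbitrary observables [4]. From three parties on, the ratio can be a power of $n$ [5,6]. Theorem 2 shows that anticommutation removes this obstruction.

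Earlier work has approached interacting fermions in other ways. Frank, Halverson, Maiti and Ruehle [7] obtain interactions using Grassmann-valued parameters, so their averages include Berezin integrals. Ref. [8] proves a general universality theorem for NN-QFT. The closest precedent for (3) is the phase-space representation of Corney and Drummond [9], which writes physical density operators as positive mixtures of generalized Gaussian operators. To our knowledge, no moment bound uniform in the volume was known for general states. Mixtures of physical Gaussian states suffice for local Gibbs states at high temperature [10] or weak coupling [11,12], but not in general (see Section 4.3). The fermionic de Finetti theorems of Refs. [13,14] give approximations under permutation symmetry or high connectivity.

On the operator side, the Hilbert–Schmidt estimates of Refs. [15–17] give bounds of the form $C_mn^{m/4}(\sum c^2)^{1/2}$. For a tensor of random signs this is of order $n^{3m/4}$, whereas $N(c)$ is of order $n^{(m+1)/2}$.

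Our proof borrows four ideas: anticommuting Euclidean fields [18], Bell's use of the anticommutator to bound odd operators [19] as revived in Refs. [16,17], Lindeberg's method of replacing one variable at a time, and the Föllmer drift [20,21]. The new steps are a comparison of fermions with hard-core bosons that costs only a constant in the coupling (Lemma 2), and a factorization of classical random arrays that keeps their scores under control (Lemma 3).

Section 2 bounds the generating functional of (7) by that of a bosonic model. Section 3 extracts classical features from the bosonic state and proves Theorem 2. Section 4 constructs the networks of Theorem 1, and Section 5 discusses the scope of the results. Lemma 3 is proved in Appendix A. Throughout, $C$ denotes a constant depending only on $m$, whose value may change from line to line.

## 2. Generating functional of a Clifford form

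The operator $Q=\mathrm i^{m/2}c(\gamma^1,\dots,\gamma^m)$ is Hermitian. The $\gamma^j_a$ generate the algebra of matrices of size $2^{mn/2}$, so

$$Z(\beta)\equiv\tau(\mathrm e^{\beta Q})\ge2^{-mn/2}\,\mathrm e^{\beta\lambda_{\max}(Q)},\qquad\beta\ge0. \tag{9}$$

Since we may replace $c$ by $-c$, Theorem 2 will follow if $Z(n)\le\mathrm e^{Cn}$ whenever $N(c)=1$.

### 2.1. The path integral

Fix an integer $J$. For $t\in[0,1)$ and $\ell\in[J]$, let $I_\ell(t)$ be the dyadic interval of length $2^{-\ell}$ containing $t$. The intervals of length $2^{-J}$ are called *cells*. Introduce a Grassmann generator $\theta^j_\alpha$ for each $j\in[m]$ and each label $\alpha=(a,I)$, where $a\in[n]$ and $I$ is one of the intervals $I_\ell(t)$. Two labels $\alpha=(a,I)$ and $\alpha'=(a,I')$ are *siblings* if $I$ and $I'$ are the left and right halves of one dyadic interval.

Declare the Grassmann monomials orthonormal, and define the unit vectors

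$$\Omega_j=\prod_{\text{siblings }(\alpha,\alpha')}\frac{1+\theta^j_\alpha\theta^j_{\alpha'}}{\sqrt2},\qquad\Omega=\Omega_1\cdots\Omega_m. \tag{10}$$

The functional $Y\mapsto\langle\Omega,Y\Omega\rangle$ takes the value $2^{-r}$ on a product of $r$ distinct pairs $\theta^j_\alpha\theta^j_{\alpha'}$, and vanishes on monomials with an incomplete pair. It is therefore a Gaussian Grassmann integral.

Set $\chi^j_a(t)=\sqrt2\sum_{\ell=1}^J\theta^j_{(a,I_\ell(t))}$. If $t<t'$ lie in different cells, exactly one $\ell$ makes $I_\ell(t)$ and $I_\ell(t')$ siblings. Hence

$$\langle\Omega,\chi^j_a(t)\chi^{j'}_{a'}(t')\Omega\rangle=\delta_{jj'}\delta_{aa'}=\tau(\gamma^j_a\gamma^{j'}_{a'}). \tag{11}$$

Within one cell the covariance is zero. A time-ordered product of the $\chi$'s vanishes if the same field appears twice in one cell. Otherwise, by Wick's theorem for both functionals, its expectation is the trace of the corresponding product of $\gamma$'s. In either case its modulus is at most one. Define

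$$X=\mathrm i^{m/2}\int_0^1c\big(\chi^1(t),\dots,\chi^m(t)\big)\,\mathrm dt=(2\mathrm i)^{m/2}\sum_{\alpha_1,\dots,\alpha_m}\tilde c_{\alpha}\,\theta^1_{\alpha_1}\cdots\theta^m_{\alpha_m}, \tag{12}$$

where $\tilde c_\alpha=c_{a_1\dots a_m}|I_1\cap\dots\cap I_m|$.

In the $r$-fold time integral for $\langle\Omega,X^r\Omega\rangle$, the factors are even and commute. The integrand thus equals $\tau(Q^r)$ when the $r$ times lie in distinct cells, and it is always bounded by $(\sum|c_{a_1\dots a_m}|)^r$. Dominated convergence gives

$$Z(\beta)=\lim_{J\to\infty}\langle\Omega,\mathrm e^{\beta X}\Omega\rangle\le\sup_J\|\mathrm e^{\beta X}\Omega\|. \tag{13}$$

All estimates below are uniform in $J$.

### 2.2. Odd vertices

We enlarge the Grassmann algebra by finitely many even generators $b$, which commute with everything. They are grouped into *sites*. The product of two generators of the same site, equal or not, is zero. Each site is thus a hard-core boson with internal states.

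Call the resulting algebra $\mathcal A$. Its nonzero monomials are orthonormal, and its elements act on $\mathcal A$ by left multiplication. Each generator belongs to a *species* $j\in[m]$, and we order the generators by species first. For a set $M$ of generators, $\partial_M$ is the ordered product of the corresponding left derivatives. We call $M$ *odd* if it contains an odd number of Grassmann generators.

**Lemma 1.** *If $T\in\mathcal A$ is odd and has degree at most $m$, then for every $\xi\in\mathcal A$,*

$$\|T\xi\|^2+\|T^*\xi\|^2\le2^m\sum_{M\text{ odd}}\|(\partial_MT)\xi\|^2. \tag{14}$$

*Proof.* Replace the even generators $b$ by independent standard complex Gaussians $z_b$. This embeds $\mathcal A$ isometrically in the $L^2$ space of functions of $z$ with values in the Grassmann algebra. Let $\Pi$ be the orthogonal projection onto $\mathcal A$, and let $\hat Y$ denote multiplication by $Y(z)$ on the larger space. Distinct monomials in $z$ are orthogonal, so $Y\xi=\Pi\hat Y\xi$ and $Y^*\xi=\Pi\hat Y^*\xi$.

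For fixed $z$, the operator $\hat T$ is an odd polynomial in fermionic creation operators. Moving the annihilation operators in $\hat T\hat T^*$ to the left by Wick's theorem gives

$$\hat T\hat T^*=\sum_F(-1)^{|F|+1}(\partial_F\hat T)^*(\partial_F\hat T),$$

where $F$ runs over the sets of contracted Grassmann generators. The sign comes from exchanging the two uncontracted factors, each of which has the parity of $|F|+1$. The term $F=\emptyset$ is $-\hat T^*\hat T$. Dropping the other negative terms, we obtain

$$\|T\xi\|^2+\|T^*\xi\|^2\le\sum_{|F|\text{ odd}}\|(\partial_F\hat T)\xi\|^2. \tag{15}$$

It remains to restore the hard-core constraint. Let $Y=\partial_FT$, and split $\hat Y\xi$ according to the set $\mathcal S$ of sites at which a monomial has degree two. These parts are mutually orthogonal. The part belonging to $\mathcal S$ is

$$\sum_S z^S\,\Pi_{\mathcal S}\big[(\partial_SY)\xi\big].$$

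Here $S$ selects one generator from each site of $\mathcal S$, $z^S$ is the product of the selected variables, $\Pi_{\mathcal S}$ projects onto monomials occupying all these sites, and the product in brackets is taken in $\mathcal A$.

At one site we have $\|\sum_{b,b'}z_bz_{b'}\eta_{bb'}\|^2\le2\sum_{b,b'}\|\eta_{bb'}\|^2$ for vectors $\eta_{bb'}$ not involving that site. Applying this at each site of $\mathcal S$ and summing over $\mathcal S$ gives

$$\|\hat Y\xi\|^2\le\sum_S2^{|S|}\|(\partial_SY)\xi\|^2,$$

where $S$ now runs over all sets of even generators. Only $|S|\le m$ contributes. Substituting in (15), with $M=F\cup S$, proves (14). ∎

### 2.3. From fermions to hard-core bosons

We remove the Grassmann species in the order $j=1,\dots,m$, starting from $X_0=X$. At each stage $X_{j-1}$ is even, and none of its monomials contains two generators of one species. Its even generators all have species less than $j$. We can therefore write

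$$X_{j-1}=R+\sum_\alpha\theta^j_\alpha T_\alpha,$$

where $R$ is even, each $T_\alpha$ is odd, and none of them involves species $j$.

For each $\alpha$ create a new site of species $j$. It has one generator $b^j_{\alpha,M}$ for each odd set $M$ of existing generators of the other species. With $\kappa=2^{m/2}$, define

$$X_j=R+\kappa\sum_\alpha\sum_{M\text{ odd}}b^j_{\alpha,M}\,\partial_MT_\alpha. \tag{16}$$

This element has the properties needed for the next stage.

**Lemma 2.** *For every real $\beta$,*

$$\|\mathrm e^{\beta X_{j-1}}\Omega_j\cdots\Omega_m\|\le\|\mathrm e^{\beta X_j}\Omega_{j+1}\cdots\Omega_m\|. \tag{17}$$

*Proof.* Each vector in (17) is $\mathrm e^{\beta R}\Omega_{j+1}\cdots\Omega_m$ times a product of even factors, one for each sibling pair $(\alpha,\alpha')$. Put $T=\beta T_\alpha$ and $U=\beta T_{\alpha'}$. The factors on the left and on the right are, respectively,

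$$E=2^{-1/2}\big[1+\theta^j_\alpha T+\theta^j_{\alpha'}U+\theta^j_\alpha\theta^j_{\alpha'}(1-TU)\big],$$

$$E'=\Big(1+\kappa\sum_Mb^j_{\alpha,M}\partial_MT\Big)\Big(1+\kappa\sum_{M'}b^j_{\alpha',M'}\partial_{M'}U\Big).$$

We replace the factors one at a time. It suffices to show $\|E\xi\|\le\|E'\xi\|$ when $\xi$ contains no generator of species $j$ with label $\alpha$ or $\alpha'$. By orthogonality,

$$\begin{aligned}\|E\xi\|^2&=\|\xi\|^2+\tfrac12\|T\xi\|^2+\tfrac12\|U\xi\|^2-\mathrm{Re}\langle T^*\xi,U\xi\rangle+\tfrac12\|TU\xi\|^2\\&\le\|\xi\|^2+\tfrac12\big(\|T\xi\|^2+\|T^*\xi\|^2\big)+\|U\xi\|^2+\tfrac12\|TU\xi\|^2.\end{aligned}$$

Apply Lemma 1 to the second and third terms. In the last term apply it first to $T$ and then to $U$, using that $\partial_MT$ is even and commutes with $U$. The result is at most

$$\|\xi\|^2+\kappa^2\sum_M\|(\partial_MT)\xi\|^2+\kappa^2\sum_{M'}\|(\partial_{M'}U)\xi\|^2+\kappa^4\sum_{M,M'}\|(\partial_MT)(\partial_{M'}U)\xi\|^2,$$

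which equals $\|E'\xi\|^2$. ∎

The final element $Y=X_m$ contains only even generators, and

$$\|\mathrm e^{\beta X}\Omega\|\le\|\mathrm e^{\beta Y}\|. \tag{18}$$

The replacement preserves the tensor $\tilde c$ and only regroups its indices. More precisely, $Y$ is a sum of at most $C$ terms

$$Y_p=\lambda_p\sum_{\alpha_1,\dots,\alpha_m}\tilde c_\alpha\prod_{B\in P}g^B(\alpha_B),\qquad|\lambda_p|\le C, \tag{19}$$

where $\alpha_B=(\alpha_j)_{j\in B}$. The data $P$ and $g^B$ depend on $p$ and have the following properties.

- $P$ is a partition of $[m]$ into blocks of even size, and each block $B$ has a *leading index* $j(B)\in B$.
- The map $\alpha_B\mapsto g^B(\alpha_B)$ is an injection into the even generators of species $j(B)$.
- The generator $g^B(\alpha_B)$ lies in the site labelled $\alpha_{j(B)}$.

To verify this, also allow singleton blocks with $g^{\{j\}}=\theta^j$, so that (12) has the form (19). Step $j$ leaves unchanged a term without $\theta^j$. It turns a term containing $\theta^j$ into at most $2^m$ terms, one for each collection of the other blocks with odd total size. That collection merges with $\{j\}$ into an even block with leading index $j$.

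The generator of the new block is $b^j_{\alpha_j,M}$, where $M$ consists of the generators of the merged blocks. These have distinct species, so $M$ determines all their labels, which gives injectivity. The coefficient is multiplied by $\pm\kappa$, with a sign independent of the labels.

## 3. Classical features of the bosonic state

### 3.1. Factorization of arrays

Consider real random arrays $x^1,\dots,x^k$, each divided into $n$ rows, together with an auxiliary random element $\Xi$. We call this family *regular* if, given $\Xi$, the arrays have a positive smooth density $\rho$ with respect to the standard Gaussian measure, and every partial derivative of $\rho$, of any order, is bounded in modulus by a multiple of $\rho$. The multiple may depend on the derivative and on $\Xi$. The *score* of a row is the gradient of $\ln\rho$ with respect to the entries of that row.

**Lemma 3.** *Let $(x,y;\Xi)$ be regular. Here $x$ has rows $x_a\in(\mathbb R^n)^{\otimes s}$, $a\in[n]$, and $y$ denotes the remaining arrays. Suppose that all entries and scores have finite moments of every order. On an extension of the probability space there is a random element $\Xi'$ that includes $\Xi$, a vector $u\in\mathbb R^n$ and sign vectors $\varepsilon^1,\dots,\varepsilon^s\in\{\pm1\}^n$, such that for all $q\ge2$:*

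*(i) $\mathbb E[u\otimes\varepsilon^1\otimes\dots\otimes\varepsilon^s\mid y,\Xi]=\mathbb E[x\mid y,\Xi]$.*

*(ii) $\|u_a\|_{L^q}\le q^{s/2}\|\sigma_a\|_{L^q}+\sqrt q$, where $\sigma_a$ is the score of $x_a$.*

*(iii) The family $(y;\Xi')$ is regular. The old and new scores $\sigma,\sigma'$ of any row of $y$ satisfy $\|\sigma'\|_{L^q}\le2q^{(s+3)/2}\|\sigma\|_{L^q}$.*

The proof is in Appendix A. Property (iii) allows the lemma to be iterated with constants independent of $n$.

Now let $P$ be a partition of $[m]$ into even blocks with leading indices. For each $B\in P$, let $\mathsf b^B$ be an array of distinct even generators indexed by $[n]^B$. Its rows are obtained by fixing the leading index. Assume that every row lies in one site, and that different rows, of the same or of different arrays, lie in different sites. Write $c(\mathsf b)=\sum_a c_a\prod_B\mathsf b^B_{a_B}$.

**Lemma 4.** *Let $\Psi$ be a unit vector in the algebra of the even generators. Choose a block $B_*\in P$, and let $n\eta$ be the expected number of generators of $\mathsf b^{B_*}$ occupied in $\Psi$. Then*

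$$|\langle\Psi,c(\mathsf b)\Psi\rangle|\le C\,N(c)\sum_{q\ge m}q^{-m-2}\,\eta^{1/q}. \tag{20}$$

*Proof.* As in Lemma 1, regard $\Psi$ as a polynomial in complex Gaussian variables. Let $z$ have density $|\Psi|^2$ with respect to the standard complex Gaussian measure. Let $z'$ be an independent standard complex Gaussian vector, and put $y=(z+z')/\sqrt2$. With $k=|P|$, multilinearity gives

$$\langle\Psi,c(\mathsf b)\Psi\rangle=\mathbb E\,c(z)=2^{k/2}\,\mathbb E\,c(y). \tag{21}$$

The density of $y$ with respect to the same Gaussian measure is

$$\rho(y)=\mathbb E_{y'}\Big|\Psi\Big(\frac{y+y'}{\sqrt2}\Big)\Big|^2=\sum_S2^{-|S|}\big|(\partial_S\Psi)(y/\sqrt2)\big|^2, \tag{22}$$

where $y'$ is standard complex Gaussian. Some derivative of $\Psi$ is a nonzero constant, so $\rho>0$. Every nonzero derivative of $\Psi$ appears in the sum, so each derivative of $\rho$ is bounded by a multiple of $\rho$.

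We next estimate the scores, in the standard real coordinates $\sqrt2\,\mathrm{Re}\,y$ and $\sqrt2\,\mathrm{Im}\,y$. Fix a row $r$. By the hard-core constraint,

$$\Psi\big((y+y')/\sqrt2\big)=A+d\cdot(y_r+y'_r),$$

where $A$ and the vector $d$ do not depend on $y_r$ or $y'_r$. Consequently

$$\rho=\mathbb E_{y'}\big(|A+d\cdot y_r|^2+|d|^2\big),\qquad|\nabla_r\rho|\le\sqrt2\,\mathbb E_{y'}\big(|A+d\cdot y_r|\,|d|\big).$$

It follows that $|\nabla_r\rho|\le\rho$ and $|\nabla_r\rho|^2\le2\rho\,\mathbb E_{y'}|d|^2$. The Gaussian average of $2|d|^2$ is $\sum_{b\in r}\|\partial_b\Psi\|^2$, which is the expected occupation $n_r$ of the row. The score $\sigma_r=\nabla_r\ln\rho$ therefore satisfies

$$|\sigma_r|\le1,\qquad\mathbb E|\sigma_r|^q\le n_r\quad(q\ge2). \tag{23}$$

Split each of the $k$ arrays into real and imaginary parts. By (21), it suffices to bound each of the $2^k$ resulting expectations $\mathbb E\,c(x^1,\dots,x^k)$. Put all unused real coordinates into $\Xi$. This gives a regular family whose scores obey (23). Number the arrays so that $x^k$ belongs to $B_*$.

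Apply Lemma 3 successively to $x^1,\dots,x^{k-1}$. By (i), replacing an array by its product $u\otimes\varepsilon^1\otimes\cdots\otimes\varepsilon^s$ leaves the expectation of $c$ unchanged, because the products introduced earlier are part of $\Xi$.

For the last array, Gaussian integration by parts gives $\mathbb E[x^k_a\mid\Xi]=\mathbb E[\sigma_a\mid\Xi]$, where $\sigma_a$ is the current score of row $a$. Take fresh independent uniform sign vectors and set $u_a=\langle\sigma_a,\varepsilon^1\otimes\dots\otimes\varepsilon^s\rangle$. Then (i) holds again. Khintchine's inequality gives (ii) without the term $\sqrt q$.

We have now written $\mathbb E\,c(x^1,\dots,x^k)$ as the expectation of $c$ on $m$ random vectors. Of these, $k$ are the vectors $u^B$ just constructed, and the others are sign vectors.

Processing a block $B$ multiplies the later score bounds by at most $2q^{(|B|+2)/2}$. Since $\sum_B(|B|+2)/2\le m$, Eq. (23) yields

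$$\big(\mathbb E|u^B|_q^q\big)^{1/q}\le Cq^m\quad(B\in P),\qquad\big(\mathbb E|u^{B_*}|_q^q\big)^{1/q}\le Cq^m\eta^{1/q}.$$

Bounding the supremum in (5) by a sum, we obtain

$$\big\|[\![u^B]\!]\big\|_{L^m}\le C,\qquad\big\|[\![u^{B_*}]\!]\big\|_{L^m}\le C\sum_{q\ge m}q^{-m-2}\eta^{1/q}.$$

Sign vectors have $[\![\varepsilon]\!]\le1$. The definition of $N(c)$ and Hölder's inequality now give (20). ∎

### 3.2. The sum over time scales

*Proof of Theorem 2.* Normalize $N(c)=1$. Let $\langle\cdot\rangle_\beta$ be the expectation in the unit vector $\mathrm e^{\beta Y}/\|\mathrm e^{\beta Y}\|$. Let $\mathcal N$ be the operator that multiplies each monomial by its degree, and put $\nu=\langle\mathcal N\rangle_\beta/n$.

By the definition of $\tilde c$, each term (19) can be written as

$$Y_p=\lambda_p\sum_{\ell\in[J]^m}\int_0^1c(\mathsf b_{\ell,t})\,\mathrm dt,\qquad(\mathsf b^B_{\ell,t})_{a_B}=g^B\big((a_j,I_{\ell_j}(t))_{j\in B}\big). \tag{24}$$

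These arrays satisfy the assumptions of Lemma 4.

Fix $\ell$, let $L=\max_j\ell_j$, and choose $B_*$ to contain an index $j$ with $\ell_j=L$. The array $\mathsf b^{B_*}_{\ell,t}$ is constant in $t$ on each dyadic interval of length $2^{-L}$. By injectivity of $g^{B_*}$, the arrays belonging to different such intervals have no generator in common. Their occupation densities therefore satisfy

$$\int_0^1\eta(\ell,t)\,\mathrm dt\le2^{-L}\nu.$$

The resulting sum over scales converges:

$$\sum_\ell2^{-\max_j\ell_j/q}\le\Big(\sum_{l\ge1}2^{-l/(mq)}\Big)^m\le\Big(\frac{mq}{\ln2}\Big)^m.$$

Lemma 4 and Jensen's inequality give, for a constant $A_*$ depending only on $m$,

$$\sum_p|\langle Y_p\rangle_\beta|\le C\sum_{q\ge m}q^{-2}\nu^{1/q}\le A_*\sqrt{1+\nu}. \tag{25}$$

This estimate also controls $\nu$. The operator $\mathcal N$ is a derivation, and each $Y_p$ is homogeneous of degree at most $m$. Thus $\mathcal N\mathrm e^{\beta Y}=\beta\sum_p(\deg Y_p)\,Y_p\,\mathrm e^{\beta Y}$. For $0\le\beta\le n$ we get $\nu\le mA_*\sqrt{1+\nu}$, and hence $\sqrt{1+\nu}\le1+mA_*$. On this interval,

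$$\frac{\mathrm d}{\mathrm d\beta}\ln\|\mathrm e^{\beta Y}\|=\mathrm{Re}\langle Y\rangle_\beta\le A_*(1+mA_*).$$

So $\|\mathrm e^{nY}\|\le\mathrm e^{Cn}$ uniformly in $J$. Equations (13) and (18) give $Z(n)\le\mathrm e^{Cn}$, and (9) completes the proof. ∎

## 4. Interacting fermions in NN-QFT

### 4.1. Finitely many modes

Let $\omega$ be a state on $n$ modes. Fix $k$ and put $m=2k$. Introduce $m$ species of canonical fermions $\psi^j(x)$. Let $\mathcal V$ be the second quantization of the isometry $e_x\mapsto m^{-1/2}\sum_je_x\otimes e_j$, so that $\psi^j(x)\mathcal V=m^{-1/2}\mathcal V\psi(x)$. The state $\omega'=\omega(\mathcal V^*\cdot\mathcal V)$ then satisfies

$$\Gamma_k(x;y)=m^k\,\omega'\big(\psi^{1\dagger}(x_1)\cdots\psi^{k\dagger}(x_k)\,\psi^{2k}(y_k)\cdots\psi^{k+1}(y_1)\big).$$

Write each $\psi^j(x)$ as $(\gamma^j_x+\mathrm i\gamma'^j_x)/2$. The product expands into $2^m$ products of Clifford generators, with coefficients of modulus $2^{-m}$. Theorem 2 gives $|\langle c,\Gamma_k\rangle|\le m^kC_mN(c)$ for every real $c$.

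The norm $N$ is the support function of the compact symmetric convex set

$$\mathcal K=\mathrm{conv}\{u^1\otimes\dots\otimes u^m:\ u^j\in\mathbb R^n,\ [\![u^j]\!]\le1\}.$$

By the separation theorem, $\mathrm{Re}\,\Gamma_k$ and $\mathrm{Im}\,\Gamma_k$ both belong to $m^kC_m\mathcal K$. Choose between their two decompositions by a fair coin, and absorb the factor $\mathrm i$ into $u^1$. This gives random complex vectors with

$$\Gamma_k=A_k\,\mathbb E\big[u^1\otimes\dots\otimes u^{2k}\big],\qquad[\![u^j]\!]\le1,\qquad A_k=2m^kC_m. \tag{26}$$

*Proof of Theorem 1(a).* Let $K=k$ with probability $\pi_k>0$, to be fixed below, and let $K=0$ with the remaining probability. Given $K=k\ge1$, draw the vectors in (26) and an independent uniform $k$-th root of unity $\zeta$. Set

$$u_h=\zeta R_k\,u^h,\qquad v_h=R_k\,u^{k+h},\qquad R_k^{2k}=\frac{A_k}{\pi_k(k!)^2},\qquad h\in[k]. \tag{27}$$

Consider an $l\times l$ determinant of $G$, conditionally on $K=k$. For $l>k$ it vanishes, because $G$ has rank at most $k$. For $1\le l<k$ its mean vanishes, because $\mathbb E\zeta^l=0$. For $l=k$ it equals

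$$R_k^{2k}\det[u^h(x_i)]\,\det[u^{k+h}(y_j)].$$

The tensor $\Gamma_k$ is antisymmetric in the $x$'s and in the $y$'s. By (26), the mean of this expression is therefore $R_k^{2k}(k!)^2\Gamma_k/A_k=\Gamma_k/\pi_k$. Averaging over $K$ proves (3).

Since $|u^j|_{2r}\le|u^j|_{2k+2r}\le(2k+2r)^{4k+2}$, on the event $K=k$ we have

$$\frac1n\sum_xw(x)^r\le\pi_k^{-r/k}L_{k,r},\qquad L_{k,r}=A_k^{r/k}(2k)^r(2k+2r)^{2r(4k+2)}.$$

Choose $\pi_k=4^{-k}\big(1+\sum_{r\le k}L_{k,r}\big)^{-2}$, and put $\mu_r=\sum_k\pi_k^{1-r/k}L_{k,r}$. For $k\ge2r$ the $k$-th term is at most $2^{-k}$, so $\mu_r$ is finite. None of these numbers depends on $n$ or $\omega$. ∎

### 4.2. The infinite-volume limit

*Proof of Theorem 1(b).* Restrict $\omega$ to a cube $\Lambda\subset\mathbb Z^D$ and apply part (a) with $n=n_f|\Lambda|$. Extend the features by zero outside $\Lambda$ and for $h>K$. Choose $x_0$ uniformly in $\Lambda$, independently of the network, and replace the features by $u_h(x+x_0)$ and $v_h(x+x_0)$.

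The shifted network satisfies $\mathbb E\,w(x)^r\le n_f\mu_r$ at every mode. By translation invariance of $\omega$, its mean determinant equals $\Gamma_k(x;y)$ times the probability that all shifted arguments lie in $\Lambda$. This probability tends to one as $\Lambda$ grows. The total variation distance between the law of the network and any fixed translate of that law tends to zero.

The law of $K$ does not depend on $\Lambda$, and the countably many features have bounded second moments. The network laws are therefore tight in the product topology, with $K$ discrete. Any subsequential limit is translation invariant, and it obeys the same moment bounds by Fatou's lemma. Gram's inequality and Hölder's inequality give

$$\mathbb E\,|\det[G(x_i,y_j)]|^2\le\mathbb E\prod_{i=1}^kw(x_i)w(y_i)\le n_f\mu_{2k},$$

both along the sequence and in the limit. This proves (4). It also gives the uniform integrability needed to pass (3) to the limit. ∎

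### 4.3. Further consequences

**The second output is needed.** Suppose that $\tilde f=f^\dagger$ in (1), or more generally that every realisation of $G$ is positive semidefinite. This includes mixtures of the free theories of Ref. [3].

On four modes, write $G(i,j)=\sum_h\overline{v_h(i)}v_h(j)$. For $h<h'$, let $p_{ij}=v_h(i)v_{h'}(j)-v_h(j)v_{h'}(i)$. The Cauchy–Binet formula gives $\Gamma_2(ij;kl)=\mathbb E\sum_{h<h'}\overline{p_{ij}}\,p_{kl}$. The Plücker relation $p_{12}p_{34}=p_{13}p_{24}-p_{14}p_{23}$ and the Cauchy–Schwarz inequality then imply

$$|\Gamma_2(12;34)|\le\sqrt{\Gamma_2(13;13)\,\Gamma_2(24;24)}+\sqrt{\Gamma_2(14;14)\,\Gamma_2(23;23)}. \tag{28}$$

Consider the paired state $\prod_x(\sqrt{1-\epsilon}+\sqrt\epsilon\,\psi^\dagger_{x\uparrow}\psi^\dagger_{x\downarrow})|0\rangle$. Take modes $1,2$ at one lattice point and $3,4$ at another. The left side of (28) is $\epsilon(1-\epsilon)$ and the right side is $2\epsilon^2$, so (28) fails for $0<\epsilon<1/3$. Positive kernels cannot represent this translation-invariant state.

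Pairing can be included by allowing all physical Gaussian states, but their mixtures still miss some interacting states, as the SYK examples of Ref. [10] show.

**Few fermions have bounded entanglement.** Regard $\Gamma_k$ as a Hermitian matrix on $(\mathbb C^n)^{\otimes k}$. Equation (26) reads $\Gamma_k=A_k\mathbb E[UV^*]$, where $U$ and $V$ are product vectors whose squared norms are at most a constant times $n^k$. Since $UV^*+VU^*\le UU^*+VV^*$, every state on $n$ modes satisfies

$$\Gamma_k\le C'_k\,n^k\,\varsigma \tag{29}$$

for some fully separable density matrix $\varsigma$, with $C'_k$ depending only on $k$. At any fixed positive filling, $\mathrm{tr}\,\Gamma_k$ is of order $n^k$ for large $n$. The normalized $k$-particle density matrix is then dominated by a volume-independent multiple of a separable state.

**Bell inequalities.** Let an even number $m$ of parties each measure $n$ pairwise anticommuting $\pm1$-valued observables $O^j_a$. If $\gamma_1,\dots,\gamma_m$ are auxiliary Clifford generators, the operators $\gamma_j\otimes O^j_a$ satisfy the assumptions of Theorem 2. By (8), the quantum value of any full-correlation Bell functional exceeds its classical value by at most a factor $C(m+\ln n)^{m(2m+2)}$, for every shared state. The polynomial violations of Ref. [6] cannot occur with such measurements.

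## 5. Summary

We have shown that Clifford weights can represent interacting fermions. With two outputs and a suitable law for the features, they reproduce the number-conserving equal-time correlators of every translation-invariant lattice fermion state. The law is a probability measure on ordinary numbers, exists directly in infinite volume, and has moments bounded independently of the state. The underlying reason is Theorem 2, which compares Clifford forms of every even degree with classical forms, with a constant independent of the number of modes.

The results have definite limits. The features are in general neither Gaussian nor independent. Their law is obtained by convex duality, so the variance bound (4) is not an efficient simulation algorithm, and our constants grow quickly with the order. For states without translation symmetry, the volume-independent moment bounds hold on average over the modes.

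We have not treated unequal-time correlators or continuum limits. We also do not know whether $N(c)$ in (7) can be replaced by the maximum over sign vectors without the logarithmic factor in (8). A natural practical question is whether laws with the moment bounds of Theorem 1 can be learned from a Hamiltonian or from measured correlators.

## Appendix A. Proof of Lemma 3

We use two standard inequalities, both for $q\ge2$.

- If $F$ is a Hilbert-space-valued multilinear form in $d$ independent standard Gaussian or uniform sign vectors, then $\|F\|_{L^q}\le q^{d/2}\|F\|_{L^2}$. This follows by iterating Khintchine's and Minkowski's inequalities.
- If $(M_t)_{0\le t\le1}$ is a continuous Hilbert-space-valued martingale with quadratic variation $[M]$, then $\|[M]_1^{1/2}\|_{L^q}\le q\,\|M_1\|_{L^q}$ [22].

**The drift.** Given $(x,y,\Xi)$, let $W$ be a Brownian bridge from $W_0=0$ to $W_1=x$. Conditionally on $\Xi$, the pair $(W,y)$ has density $\rho(W_1,y)$ with respect to the product of Wiener measure and Gaussian measure. Define

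$$\Phi_t(x,y)=\ln\mathbb E_g\,\rho\big(x+\sqrt{1-t}\,g,\ y\big),\qquad v_t=\nabla_x\Phi_t(W_t,y),$$

where $g$ is a standard Gaussian array. The regularity bounds survive Gaussian averaging. For fixed $\Xi$, all derivatives of $\Phi_t$ in $(x,y)$ of positive order are therefore bounded, uniformly in $t$.

By Girsanov's theorem, $\tilde W_t=W_t-\int_0^tv_{t'}\,\mathrm dt'$ is a standard Brownian motion conditionally on $(y,\Xi)$. This is Föllmer's representation [20,21]. Put $V=\int_0^1v_t\,\mathrm dt$, a function of $(W,y,\Xi)$. Then

$$\mathbb E[x\mid y,\Xi]=\mathbb E[V\mid y,\Xi]. \tag{A.1}$$

**Two estimates on the drift.** The function $\Phi$ satisfies

$$\partial_t\Phi+\tfrac12\Delta_x\Phi+\tfrac12|\nabla_x\Phi|^2=0.$$

Let $\partial$ be the derivative with respect to any one entry of $x$ or $y$. Differentiating this equation and applying Itô's formula gives

$$\mathrm d\big[\partial\Phi_t(W_t,y)\big]=\nabla_x\partial\Phi_t(W_t,y)\cdot\mathrm d\tilde W_t. \tag{A.2}$$

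Row $a$ of $v_t$ is thus a martingale with terminal value $\sigma_a$, and

$$\|V_a\|_{L^q}\le\|\sigma_a\|_{L^q}. \tag{A.3}$$

Next fix a row $r$ of $y$, with score $\sigma$. Let $\nabla_r$ be the gradient in that row, taken at a fixed path $W$. By (A.2), $\nabla_r\Phi_t(W_t,y)$ is a martingale with terminal value $\sigma$ and quadratic variation

$$\int_0^1\|\nabla_rv_t\|_{\rm HS}^2\,\mathrm dt\ \ge\ \|\nabla_rV\|^2_{\rm HS}.$$

The martingale inequality gives

$$\big\|\,\|\nabla_rV\|_{\rm HS}\,\big\|_{L^q}\le q\,\|\sigma\|_{L^q}. \tag{A.4}$$

The Hilbert–Schmidt norm here includes the sum over all $n$ rows of $V$. This is why no factor of $n$ appears below.

**The new variables.** Take uniform sign vectors $\varepsilon^1,\dots,\varepsilon^s$ and a standard Gaussian vector $g\in\mathbb R^n$, independent of each other and of everything above. Put

$$e=\varepsilon^1\otimes\dots\otimes\varepsilon^s,\qquad u_a=\langle V_a,e\rangle+g_a,\qquad\Xi'=(\Xi,W,\varepsilon^1,\dots,\varepsilon^s,u).$$

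The vector $e$ has identity second-moment matrix, so the average of $u_ae$ over the signs and $g$ is $V_a$. Together with (A.1), this proves (i). The inequality for multilinear forms and (A.3) prove (ii).

Conditionally on $\Xi'$, the density of $y$ with respect to Gaussian measure is proportional to

$$\rho(W_1,y)\,\exp\Big(-\frac12\sum_a\big(u_a-\langle V_a(W,y,\Xi),e\rangle\big)^2\Big).$$

For fixed $\Xi'$, the array $V$ and all its derivatives in $y$ are bounded. Hence $(y;\Xi')$ is regular. The new score of row $r$ is

$$\sigma'=\sigma+\sum_ag_a\,\nabla_r\langle V_a,e\rangle.$$

Given $(W,y,\Xi)$, the sum is a multilinear form in the $s+1$ vectors $g,\varepsilon^1,\dots,\varepsilon^s$, with mean square $\|\nabla_rV\|_{\rm HS}^2$. By (A.4),

$$\|\sigma'\|_{L^q}\le\big(1+q^{(s+1)/2}\,q\big)\|\sigma\|_{L^q}\le2q^{(s+3)/2}\|\sigma\|_{L^q}.$$

This proves (iii). ∎
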